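# Simultaneously Sparse and Low-Rank Matrix Reconstruction at a Near-Optimal Sampling Rate via Random Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*—A matrix that is both sparse and low-rank should need fewer linear measurements than either structure needs alone. Efficient methods that realize this saving in full have been limited to matrices supported on a small submatrix, and they require a nested sensing operator or a few dominant entries. This paper removes these restrictions. Let an n × m matrix (m ≤ n) have rank at most r, and let any r of its rows, and any r of its columns, contain at most κ nonzero entries. The sensing matrix is Gaussian, with each column multiplied by an independent heavy-tailed gain. It is proved that O(κ log⁵ n) such measurements allow a polynomial-time algorithm to reconstruct all these matrices, with global linear convergence and robustness to noise. No sensing matrix can use fewer than κ measurements. No incoherence or conditioning assumption is made. For any fixed matrix, the error is bounded by its separate distances to the two structures. In particular, an n × n matrix with d nonzero entries per row and column is reconstructed from rd measurements, up to logarithmic factors, so the undersampling ratios d/n and r/n of the two structures multiply.**

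## I. Introduction

Consider measurements $\mathbf y=\mathcal A[\mathbf X]\in\mathbb R^p$ of a matrix that is both sparse and low-rank. The usual formulation of the reconstruction problem is

$$\min_{\mathbf X}\ \alpha\|\mathbf X\|_0+(1-\alpha)\,\mathrm{rank}[\mathbf X]\quad\text{s.t.}\quad \mathcal A[\mathbf X]=\mathbf y,\tag{1}$$

and its convex relaxation is

$$\min_{\mathbf X}\ \alpha\|\mathbf X\|_1+(1-\alpha)\|\mathbf X\|_*\quad\text{s.t.}\quad \mathcal A[\mathbf X]=\mathbf y.\tag{2}$$

For an $n\times n$ matrix of rank $r$ with $s$ nonzero entries, Oymak et al. [2] showed that (2) can require on the order of $\min\{s,rn\}$ measurements, which is the cost of a single structure. Chen [1] responded with a nonconvex and nonseparable cost function that performs well in experiments. However, the recovery theorem in [1] assumes both $p>s$ and $p>rn$, and its convergence analysis concerns stationary points. The question behind that work thus remains: when can an efficient algorithm obtain the full benefit of both structures?

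This paper gives an answer in terms of one parameter, the largest number $\kappa$ of nonzero entries in any $r$ rows or any $r$ columns. It never exceeds $\min\{s,rn\}$. It is at most $rk$ for a matrix supported on a $k\times k$ block. It is at most $rd$ for a matrix with $d$ nonzero entries per row and column, even if no row or column vanishes.

The columns of a Gaussian sensing matrix are multiplied by independent gains with tail probability $t^{-2}$. With $O(\kappa\log^5 n)$ measurements corrupted by noise $\mathbf e$, the iterates of a polynomial-time algorithm are proved to satisfy

$$\|\mathbf X^{(t)}-\mathbf X\|_F\le 2^{-t}\|\mathbf X\|_F+O\big(\|\mathbf e\|_2+\eta(\mathbf X)\big),$$

where $\eta(\mathbf X)$ is the sum of the distances from $\mathbf X$ to the sparse model and to the low-rank model. One draw of the sensing matrix serves all matrices with $\eta(\mathbf X)=0$.

The mechanism is simplest when the nonzero entries have equal magnitudes. Those that receive the largest gains form a random sample of the support. They dominate the measurements, so ordinary sparse recovery finds them, and low rank then determines the others. The proof has to accommodate arbitrary magnitudes, coherent singular vectors, and the reuse of the same measurements in every iteration.

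Section II reviews earlier work and states the results used as tools. Section III introduces the measurements and analyzes a nonseparable cost function. Section IV derives the algorithm and proves the main result, Theorem 2. Section V gives lower bounds and comparisons, and Section VI concludes.

Matrices are of size $n\times m$ unless stated otherwise, with $n\ge\max\{m,3\}$ and $L=\log n$. The entrywise product is $\circ$, and the pseudoinverse is $\dagger$. The restriction of $\mathbf H$ to a set $\Lambda$ of positions is $\mathbf H_\Lambda$. The $\ell_q$ norm of the $M$ entries of largest magnitude is $\|\cdot\|_{(M,q)}$, with zero padding if needed. The Frobenius distance from $\mathbf X$ to the matrices of rank at most $r$ is $\tau_r(\mathbf X)$. A small absolute constant $\varepsilon\in(0,1/20]$ is fixed in the proof of Theorem 2. The letter $C$ denotes absolute constants that do not depend on $\varepsilon$. Running times refer to real arithmetic, with the singular value decomposition (SVD) as a primitive.

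## II. Background

### A. Related Work on the Joint Model

Most guarantees concern rank-$r$ matrices supported on a $k\times k$ block, which have about $rk$ degrees of freedom. With i.i.d. Gaussian measurements, sparse power factorization is near-optimal for signals with dominant entries [3], and reweighted least squares converges locally [4]. For flat rank-one matrices with $k\le\sqrt n$, no efficient method is known to work with substantially fewer than $k^2$ such measurements. This gap resembles the one in sparse principal component analysis [5], [6].

Nested operators achieve $O(rk\log(en/k))$ measurements by first compressing the rows and columns [7], [8]. They give no saving when every row and column is nonzero. Foucart et al. [8] point to their special form as a reason why the problem is not fully resolved.

Less is known for supports that do not fit in a small block. Matrices with few nonzero entries per row and column are sketched in [9], without use of the rank. For sums of $r$ rank-one matrices with $d$-sparse factors, the scheme in [10] uses about $rd^2$ measurements. For the same model, and up to logarithmic factors, Woodruff and Yasuda [11] use $rd$ measurements with exponential decoding time. In polynomial time, they use $r^2d^2$ measurements for relative error and $r^2d$ for additive error. That model and the present one are not nested, but both contain the permuted block-diagonal matrices discussed in Section V.

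### B. Precision Sampling and Other Tools

Multiplying coordinates by heavy-tailed gains before sketching is the precision sampling technique of streaming algorithms [12]. Entrywise sampling for low-rank approximation goes back to [13], and the product of row sparsity and stable rank appears in the sampling bound of [14]. Coherent matrices can be completed when sampling follows their leverage scores [15]. Setting aside exceptional rows and columns is used for matrix completion in [16]. These ideas motivate the construction below, in which the measurements are chosen without any knowledge of the matrix.

In addition to standard Chernoff bounds, three known results are used.

*Fact 1 ([17, Lemma 3.6]):* Let $\mathbf U$ have $a$ orthonormal columns, and let $\mathbf F$ have the same number of rows as $\mathbf U$. A matrix $\boldsymbol\Pi$ that selects and rescales at most $4a$ distinct rows can be computed in deterministic polynomial time such that $\sigma_a(\boldsymbol\Pi\mathbf U)\ge1/2$ and $\|\boldsymbol\Pi\mathbf F\|_F\le\|\mathbf F\|_F$. If there are at most $4a$ rows, $\boldsymbol\Pi=\mathbf I$ is taken.

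*Fact 2 (Warren's bound, see [18, Theorem 6.2.1]):* A list of $J$ real polynomials of degree at most $D$ in $K\ge2$ variables realizes at most $(50D(J+K))^K$ sign vectors in $\{-,0,+\}^J$.

*Fact 3 ([19, Theorem 4.6.1]):* Let $\mathbf G$ have $p$ rows and i.i.d. $\mathcal N(0,1/p)$ entries. Let $V$ be a fixed subspace, $0<\gamma<1$, $u>0$, and $p\ge C(\dim V+u)/\gamma^2$. With probability at least $1-2e^{-u}$,

$$|\langle\mathbf G\mathbf a,\mathbf G\mathbf b\rangle-\langle\mathbf a,\mathbf b\rangle|\le\gamma\|\mathbf a\|_2\|\mathbf b\|_2\quad\text{for all }\mathbf a,\mathbf b\in V.\tag{3}$$

## III. Random Gains and Nonseparable Regularization for the Joint Model

### A. The Measurements and a New Cost Function

Fix integers $1\le r\le m$ and $r\le\kappa\le rn$.

*Definition 1:* A set of matrix positions is *$\kappa$-thin* if any $r$ rows, and any $r$ columns, contain at most $\kappa$ of its elements. A matrix is $\kappa$-thin if its support is. The set of $\kappa$-thin matrices of rank at most $r$ is denoted by $\mathcal M$, and

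$$\eta(\mathbf X)=\tau_r(\mathbf X)+\min_{\mathbf S\ \kappa\text{-thin}}\|\mathbf X-\mathbf S\|_F.$$

Any $a$ rows, or any $a$ columns, contain at most $\lceil a/r\rceil\kappa$ elements of a $\kappa$-thin set. The two approximations in $\eta(\mathbf X)$ may be different matrices.

Let the variables $U_{ij}$ be independent and uniform on $(0,1)$. Let $\mathbf G\in\mathbb R^{p\times nm}$ be independent of them, with i.i.d. $\mathcal N(0,1/p)$ entries. The measurements are

$$\mathbf y=\mathcal A[\mathbf X]+\mathbf e,\qquad \mathcal A[\mathbf X]=\mathbf G\,\mathrm{vec}[\mathbf W\circ\mathbf X],\qquad W_{ij}=\min\{U_{ij}^{-1/2},n\}.\tag{4}$$

Both $\mathbf G$ and $\mathbf W$ are known to the decoder. The sensing matrix has i.i.d. columns, so its distribution does not even depend on how the entries of $\mathbf X$ are arranged into a matrix. The gains satisfy $1\le W_{ij}\le n$ and

$$\Pr[W_{ij}\ge t]=t^{-2}\quad(1\le t\le n),\qquad \mathbb E W_{ij}^2=1+2L\le3L.\tag{5}$$

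In particular, $\mathbb E\|\mathcal A[\mathbf X]\|_2^2=(1+2L)\|\mathbf X\|_F^2$.

Set $M=\lceil\kappa L^3/\varepsilon^2\rceil$ and $\lambda=\varepsilon/\sqrt r$, and define the nonseparable norm

$$\rho(\mathbf H)=M^{-1/2}\|\mathbf W\circ\mathbf H\|_{(M,1)}+\|\mathbf H\|_{(M,2)}.$$

The Cauchy–Schwarz inequality and $W_{ij}\ge1$ give

$$\rho(\mathbf H)\le2\|\mathbf W\circ\mathbf H\|_{(M,2)}.\tag{6}$$

Each iteration of the algorithm forms a rough estimate $\hat{\mathbf D}$ of the current error and refines it by minimizing

$$f(\mathbf D)=\rho(\mathbf D-\hat{\mathbf D})+\lambda\|\mathbf D\|_*.\tag{7}$$

### B. Analysis on the Cost Function

The two norms in (7) will be shown to control a matrix on all thin sets at once. The first step is a covering bound. Its proof is the matrix multiplicative weights argument used for online matrix prediction in [20].

*Lemma 1:* Let $T,\theta,t>0$ and $N=n+m$. There is a family of at most $\exp(C\theta TL^2/t^2)$ matrices with the following property. Every positive semidefinite $N\times N$ matrix $\mathbf P$ with trace at most $T$ and diagonal entries at most $\theta$ is entrywise within $t$ of a member of the family.

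*Proof:* If $t>\theta$, the zero matrix suffices. Otherwise, put $\mu=t/(4\theta)\le1/4$ and start from $\mathbf Y_0=\log(T/N)\mathbf I$. Given $\mathbf Y$, let $\mathbf Q=e^{\mathbf Y}$ and $\Delta=\max_{a,b}|P_{ab}-Q_{ab}|$. Stop if $\Delta\le t$. If not, choose $(a,b)$ attaining $\Delta$ and replace $\mathbf Y$ by $\mathbf Y+\sigma\mu\mathbf E$. Here $\sigma=\mathrm{sign}(P_{ab}-Q_{ab})$, and $\mathbf E$ is the symmetric part of the matrix with a single one at $(a,b)$.

Consider $\Phi(\mathbf Y)=\mathrm{Tr}[e^{\mathbf Y}]-\mathrm{Tr}[\mathbf P\mathbf Y]$. The Golden–Thompson inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give

$$\mathrm{Tr}[e^{\mathbf Y+\sigma\mu\mathbf E}]\le\mathrm{Tr}[\mathbf Q]+\sigma\mu Q_{ab}+\mu^2\mathrm{Tr}[\mathbf Q\mathbf E^2].$$

The diagonal entries of $\mathbf Q$ are at most $\theta+\Delta$, so $\mathrm{Tr}[\mathbf Q\mathbf E^2]\le\theta+\Delta$. Each step therefore decreases $\Phi$ by at least

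$$\mu\Delta-\mu^2(\theta+\Delta)\ge\mu\Delta/2\ge t^2/(8\theta).$$

Let $\pi_a\in[0,T]$ be the eigenvalues of $\mathbf P$. Jensen's inequality in an eigenbasis of $\mathbf P$ gives $\Phi(\mathbf Y)\ge\sum_a(\pi_a-\pi_a\log\pi_a)$ for every symmetric $\mathbf Y$. Hence

$$\Phi(\mathbf Y_0)-\Phi(\mathbf Y)\le T-\mathrm{Tr}[\mathbf P]+\sum_a\pi_a\log(N\pi_a/T)\le T\log N.$$

The process stops within $8\theta T\log N/t^2$ steps. Its final matrix $\mathbf Q$ is determined by the sequence of triples $(a,b,\sigma)$, and each triple has at most $2N^2$ values. Counting these sequences proves the lemma. ■

*Theorem 1:* With probability at least $1-n^{-\kappa}/2$ over $\mathbf W$, every matrix $\mathbf H$ and every $3\kappa$-thin set $\Lambda$ satisfy

$$\|\mathbf H_\Lambda\|_F\le C\big(\rho(\mathbf H)+\lambda\|\mathbf H\|_*\big).\tag{8}$$

*Proof:* Put $\nu=\sqrt M/\lambda$, $\theta=\kappa\nu/(rM)$ and $\ell_*=\lfloor\log_2n\rfloor$. Then $\theta\nu=\kappa/\varepsilon^2\le M/L^3$.

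*The random event.* For $0\le\ell\le\ell_*$, take the family of Lemma 1 with trace bound $2\nu$, diagonal bound $\theta4^{-\ell}$ and accuracy $2^{-\ell}$. It has at most $\exp(CM/L)$ members and does not depend on $\mathbf W$. Associate with each member $\mathbf Q$ the set

$$B=\{(i,j):\ 3\cdot2^{-\ell}<|Q_{i,n+j}|\le9\cdot2^{-\ell}\}.$$

By (5), the set $\Omega_\ell=\{(i,j):W_{ij}\ge2^\ell\}$ contains each position independently with probability $4^{-\ell}$. Thus $\mathbb E e^{-|B\cap\Omega_\ell|}\le\exp(-4^{-\ell}|B|/2)$. By Markov's inequality,

$$4^{-\ell}|B|\le2|B\cap\Omega_\ell|+2u\tag{9}$$

fails with probability at most $e^{-u}$. Choose $u$ to be a sufficiently large absolute multiple of $M/L\ge\kappa L$. Then (9) holds for all levels and all their sets $B$ with probability at least $1-n^{-\kappa}/2$. The rest of the proof is deterministic.

*Reduction to counting.* Scale $\mathbf H\ne\mathbf 0$ so that $\rho(\mathbf H)+\lambda\|\mathbf H\|_*=\sqrt M$. Then $\|\mathbf H\|_*\le\nu$ and $\|\mathbf W\circ\mathbf H\|_{(M,1)}\le M$. The latter implies

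$$\big|\{(i,j):W_{ij}|H_{ij}|>1\}\big|<M.\tag{10}$$

Fewer than $M$ entries have $|H_{ij}|>8$, so their squares sum to at most $\|\mathbf H\|_{(M,2)}^2\le M$. The squares of the entries with $|H_{ij}|\le4\cdot2^{-\ell_*}\le8/n$ sum to at most $64$. Every other position of $\Lambda$ lies in one of the sets

$$\Lambda_\ell=\{(i,j)\in\Lambda:\ 4\cdot2^{-\ell}<|H_{ij}|\le8\cdot2^{-\ell}\},\qquad0\le\ell\le\ell_*.$$

It therefore suffices to prove $\sum_\ell4^{-\ell}|\Lambda_\ell|\le CM$.

*Heavy rows and columns.* The SVD gives $H_{ij}=\langle\mathbf a_i,\mathbf b_j\rangle$ with $\sum_i\|\mathbf a_i\|_2^2+\sum_j\|\mathbf b_j\|_2^2\le2\nu$. Call a row or column heavy at level $\ell$ if its vector has squared norm greater than $\theta4^{-\ell}$. Let $n_\ell$ be the number of such rows and columns. Summing a geometric series for each vector yields

$$\sum_\ell4^{-\ell}n_\ell\le\frac43\cdot\frac{2\nu}{\theta}=\frac{8rM}{3\kappa}.$$

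By thinness, at most $3\kappa(n_\ell/r+2)$ elements of $\Lambda_\ell$ lie in a heavy row or column. Their total contribution to $\sum_\ell4^{-\ell}|\Lambda_\ell|$ is at most $8M+8\kappa\le16M$.

*The remaining positions.* At level $\ell$, replace the heavy vectors by zero and form the Gram matrix of all $n+m$ vectors. It is entrywise within $2^{-\ell}$ of a member of the family for that level. Let $B_\ell$ be the set associated with this member.

The set $B_\ell$ contains every element of $\Lambda_\ell$ outside the heavy rows and columns. Conversely, at a position of $B_\ell$ the Gram entry is nonzero, so it equals $H_{ij}$, and

$$2\cdot2^{-\ell}<|H_{ij}|\le10\cdot2^{-\ell}.$$

Hence each position belongs to at most three of the sets $B_\ell$, and each element of $B_\ell\cap\Omega_\ell$ is counted in (10). Now (9) gives

$$\sum_\ell4^{-\ell}|B_\ell|\le6M+2(\ell_*+1)u\le CM.\qquad■$$

### C. A Low-Dimensional Family of Iterates

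To reuse the measurements indefinitely, the iterates are kept in a family with $O(\kappa)$ parameters. The construction is a CUR approximation in the spirit of [17], [21], arranged so that all three factors are sparse.

*Definition 2:* A *skeleton* is the zero matrix or a product $\mathbf F_1\mathbf F_2^\dagger\mathbf F_3$ with the following properties. The factors have sizes $n\times a$, $b\times a$ and $b\times m$, where $a\le4r$ and $b\le16r$. The factor $\mathbf F_2$ has rank $a$. The three factors together have at most $48\kappa$ nonzero entries. The set of skeletons is denoted by $\mathcal K$.

The set $\mathcal K$ is closed under scaling, and its members have rank at most $4r$.

*Lemma 2:* Given a $2\kappa$-thin matrix $\mathbf S$, a skeleton $\mathrm{sk}[\mathbf S]$ can be computed in polynomial time such that

$$\|\mathbf S-\mathrm{sk}[\mathbf S]\|_F\le5\tau_r(\mathbf S).\tag{11}$$

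*Proof:* For $\mathbf U$ with orthonormal columns, apply Fact 1 with $\mathbf F=\mathbf S-\mathbf U\mathbf U^T\mathbf S$. Since $(\boldsymbol\Pi\mathbf U)^\dagger\boldsymbol\Pi\mathbf U=\mathbf I$ and $\mathbf U^T\mathbf F=\mathbf 0$,

$$\|\mathbf S-\mathbf U(\boldsymbol\Pi\mathbf U)^\dagger\boldsymbol\Pi\mathbf S\|_F^2=\|\mathbf F\|_F^2+\|(\boldsymbol\Pi\mathbf U)^\dagger\boldsymbol\Pi\mathbf F\|_F^2\le5\|\mathbf F\|_F^2.\tag{12}$$

First use (12) for $\mathbf S^T$, with $\mathbf U$ formed by the $r$ leading right singular vectors of $\mathbf S$. This selects at most $4r$ columns of $\mathbf S$. A maximal independent subset $\mathbf F_1$ of them satisfies

$$\|\mathbf S-\mathbf F_1\mathbf F_1^\dagger\mathbf S\|_F\le\sqrt5\,\tau_r(\mathbf S).$$

If this subset is empty, return zero.

Otherwise, use (12) for $\mathbf S$, with $\mathbf U$ an orthonormal basis of the range of $\mathbf F_1$. Put $\mathbf F_2=\boldsymbol\Pi\mathbf F_1$ and $\mathbf F_3=\boldsymbol\Pi\mathbf S$. Since $\boldsymbol\Pi\mathbf U$ has full column rank, $\mathbf F_1\mathbf F_2^\dagger=\mathbf U(\boldsymbol\Pi\mathbf U)^\dagger$, and (11) follows. By thinness, the three factors have at most $8\kappa$, $8\kappa$ and $32\kappa$ nonzero entries. ■

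The next bound covers differences of skeletons, however large or ill-conditioned the skeletons themselves are. Related bounds for polynomial images appear in [22].

*Lemma 3:* Let $\mathcal D=\{\mathbf D\in\mathcal K-\mathcal K:\|\mathbf D\|_F\le1\}$ and $0<\xi<1$. There is a subset of $\mathcal D$ of size at most $\exp(C\kappa\log(n/\xi))$ that approximates every member of $\mathcal D$ entrywise within $\xi$.

*Proof:* There are at most $\exp(C\kappa L)$ choices for the sizes and supports of the factors of two skeletons. Fix one choice, which leaves at most $96\kappa$ real variables. By Cramer's rule and $\mathbf F_2^\dagger=(\mathbf F_2^T\mathbf F_2)^{-1}\mathbf F_2^T$, the entries of the difference are $P_{ij}/Q$. Here $P_{ij}$ and $Q$ are polynomials of degree at most $16r+1$, and $Q>0$ at all admissible parameters.

Consider the polynomials $P_{ij}-h\xi Q$ for all positions $(i,j)$ and all integers $|h|\le\lceil1/\xi\rceil$. By Fact 2, they realize at most $\exp(C\kappa\log(n/\xi))$ sign vectors. Two members of $\mathcal D$ with the same sign vector differ entrywise by at most $\xi$. Select one member for each choice and each sign vector that occurs. ■

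## IV. Algorithm Derivation

### A. Updating Rules

Given $\mathbf X^{(t)}\in\mathcal K$, one iteration consists of four updates.

*1) Estimate the error:* Put $\mathbf b=\mathbf y-\mathcal A[\mathbf X^{(t)}]$. Starting from $\mathbf g_0=\mathbf 0$, compute

$$\mathbf u_j=\mathbf g_j+\mathbf G^T(\mathbf b-\mathbf G\mathbf g_j),\qquad\mathbf g_{j+1}=\mathcal H_{4M}[\mathbf u_j],\tag{13}$$

where $\mathcal H_{4M}$ keeps the $4M$ entries of largest magnitude. With $J=\lceil\log_2n\rceil+1$, define $\hat{\mathbf D}$ by $\mathrm{vec}[\mathbf W\circ\hat{\mathbf D}]=\mathbf u_J$. This is iterative hard thresholding [23] followed by a debiasing step, as in [24].

*2) Enforce low rank:* Compute $\tilde{\mathbf D}$ with $f(\tilde{\mathbf D})\le2\min f$, where $f$ is given in (7), and put $\mathbf Z=\mathbf X^{(t)}+\tilde{\mathbf D}$. Both norms in $f$ have computable subgradients and are within polynomial factors of the Frobenius norm. The ellipsoid method therefore performs this step in polynomial time.

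*3) Enforce sparsity:* Let $\mathcal T$ be the family of sets whose row counts $d_i$ satisfy

$$\sum_i(d_i-\lfloor\kappa/r\rfloor)_+\le\kappa,$$

and whose column counts satisfy the same condition. Every member of $\mathcal T$ is $2\kappa$-thin. Every $\kappa$-thin set belongs to $\mathcal T$, because fewer than $r$ of its rows, and fewer than $r$ of its columns, have more than $\lfloor\kappa/r\rfloor$ elements. Let $\hat{\mathbf S}$ be a best Frobenius approximation of $\mathbf Z$ with support in $\mathcal T$.

This approximation is a minimum-cost flow problem. Join row $i$ to column $j$ by an arc of capacity one and cost $-Z_{ij}^2$. The source supplies each row directly with capacity $\lfloor\kappa/r\rfloor$, and also through one shared node of total capacity $\kappa$. The columns are joined to the sink in the same way. The sets of row-to-column arcs used by integral flows are exactly the members of $\mathcal T$, so $\hat{\mathbf S}$ is computable in polynomial time.

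If $\mathbf S$ is $\kappa$-thin, the union $\Lambda$ of the supports of $\mathbf S$ and $\hat{\mathbf S}$ is $3\kappa$-thin. Optimality gives $\|(\mathbf Z-\hat{\mathbf S})_\Lambda\|_F\le\|(\mathbf Z-\mathbf S)_\Lambda\|_F$, and therefore

$$\|\hat{\mathbf S}-\mathbf S\|_F\le2\|(\mathbf Z-\mathbf S)_\Lambda\|_F.\tag{14}$$

*4) Return to the skeletons:* Put $\mathbf X^{(t+1)}=\mathrm{sk}[\hat{\mathbf S}]$.

> **Algorithm 1** Reconstruction from measurements with random gains
>
> Step 1: Set $t=0$ and $\mathbf X^{(0)}=\mathbf 0$.
>
> Step 2: Obtain $\hat{\mathbf D}$ from the residual by (13).
>
> Step 3: Minimize (7) within a factor of two, and add the result to $\mathbf X^{(t)}$.
>
> Step 4: Project the sum onto the matrices with support in $\mathcal T$, obtaining $\hat{\mathbf S}$.
>
> Step 5: Set $\mathbf X^{(t+1)}=\mathrm{sk}[\hat{\mathbf S}]$, increase $t$, and repeat from Step 2.

The algorithm uses $r$ and $\kappa$. It needs neither the noise level nor the norm of $\mathbf X$.

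### B. Convergence Analysis

The first update is accurate for all differences of skeletons simultaneously.

*Lemma 4:* Let $\varepsilon$ be sufficiently small, let $p\ge CML^2/\varepsilon^2$, and fix a matrix $\mathbf N$. With probability at least $1-n^{-\kappa}/2$, the following holds for all $\mathbf D\in\mathcal K-\mathcal K$ and all $\mathbf e$. On input $\mathbf b=\mathcal A[\mathbf D+\mathbf N]+\mathbf e$, the first update returns $\hat{\mathbf D}$ with

$$\rho(\hat{\mathbf D}-\mathbf D-\mathbf N)\le C\varepsilon(\|\mathbf D\|_F+\|\mathbf N\|_F)+C\|\mathbf e\|_2.\tag{15}$$

*Proof:* Let $\mathcal F$ be the set of Lemma 3 with $\xi=\varepsilon/n^3$. Let $\bar{\mathbf N}=\mathbf N/\|\mathbf N\|_F$, or zero if $\mathbf N=\mathbf 0$. For $\mathbf F\in\mathcal F\cup\{\bar{\mathbf N}\}$, write

$$\mathrm{vec}[\mathbf W\circ\mathbf F]=\mathbf h_{\mathbf F}+\mathbf v_{\mathbf F},$$

where $\mathbf h_{\mathbf F}$ consists of the entries of magnitude greater than $M^{-1/2}$.

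By (5), $\|\mathbf h_{\mathbf F}\|_0$ has mean at most $M$, and $M\|\mathbf v_{\mathbf F}\|_2^2$ has mean at most $3LM$. Both are sums of independent variables in $[0,1]$. The Chernoff bound shows that

$$\|\mathbf h_{\mathbf F}\|_0\le2M,\qquad\|\mathbf v_{\mathbf F}\|_2^2\le6L\tag{16}$$

fails with probability at most $2e^{-M/3}$. Since $\log|\mathcal F|\le C\kappa\log(n/\varepsilon)$ and $M\ge\kappa L^3/\varepsilon^2$, for small $\varepsilon$ the bounds (16) hold for all these matrices with probability at least $1-n^{-\kappa}/4$.

Condition on $\mathbf W$. Consider the subspaces spanned by $\mathbf v_{\bar{\mathbf N}}$, one vector $\mathbf v_{\mathbf F}$ with $\mathbf F\in\mathcal F$, and at most $12M$ coordinate vectors. There are at most $\exp(CML)$ of them, each of dimension at most $14M$. By Fact 3, with probability at least $1-n^{-\kappa}/4$, property (3) holds on all of them with $\gamma=\varepsilon/\sqrt L\le1/4$. In particular, any submatrix of $\mathbf G$ with at most $12M$ columns has operator norm at most two.

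Now take any $\delta>\|\mathbf D\|_F+\|\mathbf N\|_F$. The update is positively homogeneous and $\bar{\mathbf N}$ is unchanged by scaling, so assume $\delta=1$. Approximating $\mathbf D$ by some $\mathbf F\in\mathcal F$ gives

$$\mathbf z:=\mathrm{vec}[\mathbf W\circ(\mathbf D+\mathbf N)]=\mathbf h+\mathbf v+\mathbf q,$$

where $\mathbf h=\mathbf h_{\mathbf F}+\|\mathbf N\|_F\mathbf h_{\bar{\mathbf N}}$ and $\mathbf v=\mathbf v_{\mathbf F}+\|\mathbf N\|_F\mathbf v_{\bar{\mathbf N}}$. These vectors satisfy

$$\|\mathbf h\|_0\le4M,\qquad\|\mathbf h\|_2\le2n,\qquad\|\mathbf v\|_2\le5\sqrt L,\qquad\|\mathbf q\|_1\le\varepsilon.$$

Thus $\mathbf b=\mathbf G(\mathbf h+\mathbf v)+\mathbf e'$ with $\|\mathbf e'\|_2\le\|\mathbf e\|_2+2\varepsilon$.

From (13),

$$\mathbf u_j-\mathbf h=(\mathbf G^T\mathbf G-\mathbf I)(\mathbf h-\mathbf g_j)+\mathbf G^T(\mathbf G\mathbf v+\mathbf e').$$

Let $I$ be the union of the supports of $\mathbf h$, $\mathbf g_j$ and $\mathbf g_{j+1}$. The optimality of hard thresholding and (3) give

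$$\|\mathbf g_{j+1}-\mathbf h\|_2\le2\|(\mathbf u_j-\mathbf h)_I\|_2\le\tfrac12\|\mathbf g_j-\mathbf h\|_2+4\|\mathbf G\mathbf v+\mathbf e'\|_2.$$

Since $2^{-J}\|\mathbf h\|_2\le1$ and $\|\mathbf G\mathbf v\|_2\le2\|\mathbf v\|_2$, it follows that $\|\mathbf g_J-\mathbf h\|_2\le C(\sqrt L+\|\mathbf e\|_2)$. Finally,

$$\mathbf u_J-\mathbf z=(\mathbf G^T\mathbf G-\mathbf I)(\mathbf h-\mathbf g_J+\mathbf v)+\mathbf G^T\mathbf e'-\mathbf q.$$

Take the inner product with any $M$-sparse unit vector and apply (3). This yields

$$\|\mathbf u_J-\mathbf z\|_{(M,2)}\le C\gamma(\sqrt L+\|\mathbf e\|_2)+2\|\mathbf e'\|_2+\varepsilon\le C(\varepsilon+\|\mathbf e\|_2).$$

Apply (6), undo the scaling, and let $\delta$ decrease to $\|\mathbf D\|_F+\|\mathbf N\|_F$. ■

*Theorem 2:* There are absolute constants $c_0$ and $c_1$ such that the following holds for the measurements (4) whenever

$$p\ge c_0\,\kappa\log^5n.$$

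(a) With probability at least $1-n^{-\kappa}$, Algorithm 1 satisfies, simultaneously for all $\mathbf X\in\mathcal M$, all $\mathbf e\in\mathbb R^p$ and all $t\ge0$,

$$\|\mathbf X^{(t)}-\mathbf X\|_F\le2^{-t}\|\mathbf X\|_F+c_1\|\mathbf e\|_2.$$

(b) For each fixed $\mathbf X\in\mathbb R^{n\times m}$, with probability at least $1-n^{-\kappa}-(100\kappa\log^2n)^{-1}$, it satisfies, for all $\mathbf e$ and all $t\ge0$,

$$\|\mathbf X^{(t)}-\mathbf X\|_F\le2^{-t}\|\mathbf X\|_F+c_1\big(\|\mathbf e\|_2+\eta(\mathbf X)\big).$$

Each iteration takes time polynomial in $n$ and $p$.

*Proof:* The running time was established in Lemma 2 and Section IV-A. Write $\eta=\eta(\mathbf X)$, and let $\mathbf S$ be a best $\kappa$-thin approximation of $\mathbf X$. Put $\mathbf X_\star=\mathrm{sk}[\mathbf S]$ and $\mathbf N=\mathbf X-\mathbf X_\star$. The triangle inequality and Lemma 2 give

$$\tau_r(\mathbf S)\le\eta,\qquad\|\mathbf S-\mathbf X_\star\|_F\le5\eta,\qquad\|\mathbf N\|_F\le6\eta.\tag{17}$$

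Work on the events of Theorem 1 and of Lemma 4 for this $\mathbf N$. Every $\mathbf X\in\mathcal M$ has $\mathbf N=\mathbf 0$, so the same two events serve all matrices in part (a).

If $\mathbf N\ne\mathbf 0$, one further event is needed. Put $a=\|\mathbf N\|_F/\sqrt M$ and $Y=\sum_{i,j}(W_{ij}|N_{ij}|-a)_+$. By (5),

$$\mathbb EY\le\sum_{i,j}\int_a^\infty\frac{N_{ij}^2}{x^2}\,dx=\sqrt M\|\mathbf N\|_F,\qquad\mathrm{Var}\,Y\le3L\|\mathbf N\|_F^2.$$

By Chebyshev's inequality, $Y\le2\sqrt M\|\mathbf N\|_F$ except with probability at most $3L/M\le(100\kappa L^2)^{-1}$. Since $\|\mathbf W\circ\mathbf N\|_{(M,1)}\le Ma+Y$, on this event

$$\rho(\mathbf N)\le4\|\mathbf N\|_F\le24\eta.\tag{18}$$

Consider one iteration. Put $\mathbf D=\mathbf X_\star-\mathbf X^{(t)}\in\mathcal K-\mathcal K$ and $\Delta_t=\|\mathbf D\|_F$. The residual is $\mathbf b=\mathcal A[\mathbf D+\mathbf N]+\mathbf e$. The rank of $\mathbf D$ is at most $8r$, so $\lambda\|\mathbf D\|_*\le\sqrt8\,\varepsilon\Delta_t$. Together with (15), (17) and (18), this gives

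$$f(\mathbf D)\le C(\varepsilon\Delta_t+\eta+\|\mathbf e\|_2).$$

For $\mathbf H=\tilde{\mathbf D}-\mathbf D=\mathbf Z-\mathbf X_\star$, the triangle inequality gives

$$\rho(\mathbf H)+\lambda\|\mathbf H\|_*\le f(\tilde{\mathbf D})+f(\mathbf D)\le3f(\mathbf D).$$

Apply Theorem 1 to $\mathbf H$ and the set $\Lambda$ in (14). It follows that

$$\|\hat{\mathbf S}-\mathbf S\|_F\le2\|\mathbf H_\Lambda\|_F+10\eta\le C(\varepsilon\Delta_t+\eta+\|\mathbf e\|_2).$$

Moreover, $\tau_r(\hat{\mathbf S})\le\|\hat{\mathbf S}-\mathbf S\|_F+\eta$. Lemma 2 and (17) now imply

$$\Delta_{t+1}\le5\tau_r(\hat{\mathbf S})+\|\hat{\mathbf S}-\mathbf S\|_F+5\eta\le C(\varepsilon\Delta_t+\eta+\|\mathbf e\|_2).\tag{19}$$

The constant in (19) does not depend on $\varepsilon$. Fix $\varepsilon$ so that Lemma 4 applies and $C\varepsilon\le1/2$. The condition on $p$ in Lemma 4 then follows from $p\ge c_0\kappa L^5$. Iterating (19), with $\Delta_0\le\|\mathbf X\|_F+6\eta$ and $\|\mathbf X^{(t)}-\mathbf X\|_F\le\Delta_t+6\eta$, proves both parts. ■

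Part (b) cannot be made uniform in $\mathbf X$. A uniform version would give $\ell_2$ instance optimality for one-sparse vectors, which requires a number of measurements proportional to $nm$ [25].

The Gaussian distribution enters only through (3). Consequently, random gains also upgrade matrices designed for ordinary sparse vectors.

*Corollary 1:* There is an absolute constant $c_2$ with the following property. Let $\boldsymbol\Phi\in\mathbb R^{p\times nm}$ have the restricted isometry property (RIP) of order $\lceil c_2\kappa L^4\rceil$ with constant at most $1/(c_2\sqrt L)$. Then the conclusions of Theorem 2 hold when $\mathbf G$ is $\boldsymbol\Phi$ with independent random column signs.

*Proof:* Take a $1/4$-net of the unit sphere of each subspace in Lemma 4. The union has $P\le\exp(CML)$ points. By [26, Theorem 3.1], RIP of order at least $40\log(4P/\zeta)$ with constant $\gamma/8$ ensures that, after random column signs, the squared norms of these points are preserved within $\gamma/2$ with probability at least $1-\zeta$. Take $\zeta=n^{-\kappa}/4$. The norm of a symmetric form is at most twice its maximum absolute value on a $1/4$-net, so (3) follows. ■

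For example, a random mask followed by a randomly subsampled cosine transform suffices, with $p=\kappa\log^{O(1)}n$ [27].

## V. Comparison of Sampling Requirements

The next result shows that Theorem 2 is optimal up to the logarithmic factor, and that neither (1) nor (2) attains its rate. The argument for (2) follows the projection idea of [2].

*Theorem 3:*

(a) A linear map that is injective on $\mathcal M$ has $p\ge\kappa$. If $m=n$ and $d\le n$, a linear map that is injective on the matrices of rank at most $r$ with at most $d$ nonzero entries per row and column has $p\ge rd$.

(b) Let $m=n$, let $r$ be a power of two, let $k\le n$ be a multiple of $r$, and let $p<\min\{k^2,rn\}$. For every sensing matrix $\mathbf A\in\mathbb R^{p\times n^2}$, some rank-$r$ matrix $\mathbf X$ supported on a $k\times k$ block fails to minimize (2) for every $\alpha\in[0,1]$. If any $p$ columns of $\mathbf A$ are independent, as holds almost surely for (4), then $\mathbf X$ also fails to minimize (1) for every $\alpha\in(0,1]$.

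*Proof:* (a) The matrices supported on $\kappa$ fixed positions within $r$ columns form a $\kappa$-dimensional subspace of $\mathcal M$. For the second claim, use the $rd$ positions in $r$ rows of a circulant pattern with $d$ positions per row.

(b) Take the Kronecker product of a Hadamard matrix of order $r$ and an all-ones matrix of order $k/r$, and pad it with zeros. Permute its rows and columns and change their signs, independently and uniformly. The resulting $\mathbf X$ has $\|\mathbf X\|_1=k^2$ and $\|\mathbf X\|_*=k\sqrt r$, and $\mathrm{vec}[\mathbf X]$ has second moment matrix $(k^2/n^2)\mathbf I$.

Let $\mathrm{vec}[\mathbf Z]$ be the projection of $\mathrm{vec}[\mathbf X]$ onto the row space of $\mathbf A$. Then $\mathbf Z$ is feasible, and some realization has $\|\mathbf Z\|_F\le k\sqrt p/n$. For this realization,

$$\|\mathbf Z\|_1\le k\sqrt p<\|\mathbf X\|_1,\qquad\|\mathbf Z\|_*\le k\sqrt{p/n}<\|\mathbf X\|_*.$$

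For (1), choose $p$ positions within $r$ columns. By independence, some feasible matrix is supported on them. It has rank at most $r$ and fewer than $k^2$ nonzero entries. ■

Thus even the exact nonconvex problem (1) can miss the saving. It counts all nonzero entries, whereas the saving depends on how many of them lie in $r$ rows or columns.

Table I compares polynomial-time guarantees for $n\times n$ matrices of rank at most $r$. In its second row, at most $\min\{n,rd\}$ rows and columns are nonzero, and the earlier bound is the better of ordinary sparse recovery and nested measurements.

**TABLE I.** Number of measurements, with constants and logarithmic factors omitted

| Support | Earlier guarantees | Theorem 2 |
|---|---|---|
| One $k\times k$ block | $rk$, with nested operators [7], [8] or dominant entries [3] | $rk$, with i.i.d. sensing columns and arbitrary entries |
| At most $d$ entries per row and column | $\min\{r,d\}\cdot\min\{n,rd\}$ | $rd$ |
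| $r=\sqrt n$ rank-one diagonal blocks of order $\sqrt n$, under unknown permutations | $n^{3/2}$ [7], [10] | $n$ |

For the second model, sparsity alone requires an undersampling ratio $p/n^2$ of order $d/n$, and low rank alone requires one of order $r/n$. Theorems 2 and 3 show that the joint ratio is their product $rd/n^2$, up to logarithmic factors.

## VI. Conclusion

Random heavy-tailed gains allow simultaneously sparse and low-rank matrices to be reconstructed in polynomial time from $O(\kappa\log^5n)$ nonadaptive measurements, against a lower bound of $\kappa$. The guarantee is global, uniform over the model, robust to noise, and stable for matrices that satisfy each structure only approximately. It relies on the gains and makes no claim about an i.i.d. Gaussian sensing matrix. The constants and the power of the logarithm have not been optimized, and the practical performance of the algorithm has not been tested.
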